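# Learning Sparse Linear Causal Models with Hidden Confounders is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that finding a graph equivalent to a sparse linear Gaussian causal model with hidden confounders is NP-hard under randomized reductions. The learner may be given the exact covariance matrix and a causal order, the true graph may be assumed to have bounded degree and generic, identifiable parameters, and the output may contain hidden nodes and cycles. It is also hard to find an acyclic model that fits and has nearly minimal dimension, or to decide a causal relation on which all equivalent graphs agree. The Markov equivalence class of the same models can be learned in polynomial time.

## 1 Preliminaries

We fix notation and collect the known results used in the proofs. Drton (2018) gives further background.

### 1.1 Linear model terminology

A *graph* $H$ has a finite node set $W$. A subset $V$ of size $n$ is *observed*, and the other nodes are *hidden*. Distinct nodes may be joined by directed edges, by a bidirected edge, or by both kinds at once. Directed cycles are allowed unless $H$ is called *acyclic*. The *degree* of a node is the number of nodes adjacent to it. Node $u$ is a *parent* of $v$ if $u\to v$, and an *ancestor* of $v$ if there is a directed path from $u$ to $v$, possibly of length zero. A *causal order* lists every node after its parents.

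The graph stands for the equations
$$X_v=\sum_{u\to v}\lambda_{uv}X_u+\varepsilon_v .$$
The errors are Gaussian with positive definite covariance matrix $\Omega$, where $\omega_{uv}=0$ unless $u=v$ or $u\leftrightarrow v$. The matrix $I-\Lambda$ must be invertible. The *parameter vector* $\theta$ has one entry for each node and one for each edge. The covariance matrices of all nodes and of the observed nodes are
$$\Gamma=(I-\Lambda)^{-\top}\Omega\,(I-\Lambda)^{-1},\qquad \phi_H(\theta)=\Gamma_{V,V}.$$

The *model* $\mathcal M(H)$ is the set of all matrices $\phi_H(\theta)$. Its Zariski closure $\overline{\mathcal M}(H)$ among complex symmetric matrices is irreducible. Its dimension, written $\dim H$, is at most the number of parameters. Graphs with the same closure are *algebraically equivalent* (van Ommen and Mooij, 2017).

A *minor of order $k$* is a determinant $\det\Sigma_{A,B}$ with $A,B\subseteq V$ and $|A|=|B|=k$. The graph *imposes* the minor if it vanishes on $\mathcal M(H)$. We call two graphs *3-equivalent* if they impose the same minors of order at most three. Graphs with the same model, the same closure or the same rank constraints are 3-equivalent. Hardness for 3-equivalence therefore carries over to each of these notions.

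A *trek* from $u$ to $v$ is a pair of directed walks, a *left* walk ending in $u$ and a *right* walk ending in $v$, whose first nodes coincide or are joined by a bidirected edge. A walk may consist of a single node. A pair $(C,D)$ of subsets of $W$ *t-separates* $A$ from $B$ if every trek from $A$ to $B$ has a node of $C$ on its left walk or a node of $D$ on its right walk.

### 1.2 Rank, dimension and satisfiability properties

Vanishing minors can be read from the graph.

**Lemma 1.** The largest rank of $\Sigma_{A,B}$ on $\mathcal M(H)$ equals the smallest value of $|C|+|D|$ over the pairs $(C,D)$ that t-separate $A$ from $B$. In particular, $H$ imposes $\sigma_{uv}=0$ iff there is no trek from $u$ to $v$.

*Proof.* See Sullivant et al. (2010) for acyclic graphs and Draisma et al. (2013) for graphs with cycles. ∎

We need three standard facts about polynomial maps.

**Lemma 2.**

1. Let $Y\subseteq\mathbb C^d$ be a coordinate projection of the zero set of $q$ polynomials of degree at most four with rational coefficients. If $Y$ is Zariski dense, it contains every point whose coordinates are algebraically independent over $\mathbb Q$. Otherwise a nonzero polynomial of degree at most $4^q$ vanishes on $Y$.
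2. Every nonempty fibre of a dominant morphism $\Theta\to M$ of irreducible varieties has dimension at least $\dim\Theta-\dim M$.
3. If each variable of a nonzero polynomial of degree $k$ is drawn independently and uniformly from a set of $g$ values, the polynomial vanishes with probability at most $k/g$.

*Proof.* Part 1 follows from quantifier elimination and the Bézout inequality (Heintz, 1983). For part 2 see Shafarevich (2013, Chapter 1, §6.3), and for part 3 see Schwartz (1980). ∎

Call a CNF formula *short* if each clause has two or three literals, on distinct variables.

**Lemma 3.** There is a constant $\kappa>0$ such that NP = RP if a randomized polynomial-time algorithm does either of the following with probability at least $1/2$.

1. Given a satisfiable short formula with three literals per clause and five occurrences per variable, find an assignment that violates less than a fraction $\kappa$ of the clauses.
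2. Given a short formula with exactly one satisfying assignment, find that assignment.

*Proof.* For part 1 see Feige (1998, Proposition 2.1.2). Part 2 combines Valiant and Vazirani (1986) with the usual gate-by-gate reduction to short formulas, which preserves the number of solutions. ∎

## 2 Equivalent graphs of sparse models

The problem is to find a graph equivalent to the one that generated a given covariance matrix.

For directed acyclic graphs of bounded degree and a faithful distribution, the PC algorithm finds the Markov equivalence class in polynomial time (Spirtes et al., 2000). Claassen et al. (2013) extended this to hidden confounders, for bounded degree in the maximal ancestral graph. The classical hardness results (Chickering, 1996; Chickering et al., 2004) are consistent with these algorithms, because their inputs need not be faithful to any graph in the class being searched. A recent hardness result for hidden variables (arXiv:2612.24476) concerns the addition of background knowledge.

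A linear model also imposes constraints other than conditional independence, and these distinguish graphs that are Markov equivalent. Some methods that use them assume special structure, such as pure children of hidden nodes (Silva et al., 2006; Huang et al., 2022; Dong et al., 2024). Others seek a best-scoring or sparsest model (Nowzohour et al., 2017; Bhattacharya et al., 2021; Ng et al., 2024; Asiaee et al., 2026). Algebraic equivalence of two *given* acyclic graphs, without hidden nodes and with at most one edge per pair, can be tested in randomized polynomial time (van Ommen, 2024).

To our knowledge it has remained open whether sparsity and faithfulness suffice to *find* an equivalent graph in polynomial time. We show that they do not, unless NP = RP.

Our notion of faithfulness adds rank faithfulness to the assumption made by Nowzohour et al. (2017). Fix any polynomial $L(n)\ge n$.

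**Definition 1.** A matrix $\Sigma\in\mathcal M(G)$ is **generic** for $G$ if:

1. every minor that vanishes at $\Sigma$ is imposed by $G$;
2. every graph $H$ with at most $L(n)$ nodes and $\Sigma\in\mathcal M(H)$ satisfies $\overline{\mathcal M}(G)\subseteq\overline{\mathcal M}(H)$.

In words: no minor vanishes by accident, and no competing graph fits by accident. Almost all parameters of $G$ give a generic matrix.

### 2.1 Encoding a formula

We first bring formulas into a form that keeps the construction sparse.

**Definition 2.** A short formula is **normal** if distinct clauses share at most one variable, and each variable occurs in at most three clauses, at most one of which has three literals.

**Lemma 4.** A short formula $F_0$ can be converted in polynomial time into a normal formula $F$ of linear size with the same number of satisfying assignments. If each variable occurs at most five times in $F_0$, then an assignment violating $u$ clauses of $F$ yields one violating at most $5u$ clauses of $F_0$.

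*Proof.* We split occurrences as in Tovey (1984). Replace a variable with $h$ occurrences by $\max(h,3)$ copies, use a different copy for each occurrence, and join the copies by a cycle of implications. The result is normal. The implications hold iff all copies of each variable agree.

Given an assignment of $F$, give each original variable the value of its first copy. A clause of $F_0$ that is violated either is violated in $F$, or contains a variable with a violated implication. Each violated implication accounts for at most five such clauses. ∎

From now on $F$ is normal.

**Definition 3.** The node set $V$ of $F$ consists of the following nodes.

1. Each variable $x$ has a **hub** $m_x$ and two **literal nodes** $x^+,x^-$. These are *owned* by $x$. We identify a literal with its node.
2. Each clause $p_0\vee\dots\vee p_j$, where $j\in\{1,2\}$, has its own **clause nodes** $r,s_1,\dots,s_j$. Node $r$ is owned by the variables of $p_1,\dots,p_j$, and each $s_i$ is owned by the variable of $p_0$.

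In each clause, the variable of $p_0$ is declared a *neighbour* of the variables of $p_1,\dots,p_j$, and conversely. Two nodes are **linked** if an owner of one equals, or is a neighbour of, an owner of the other.

When a clause is under discussion, $m_l$ denotes the hub of $p_l$, and
$$P=\{p_1,\dots,p_j\},\quad S=\{s_1,\dots,s_j\},\quad A=P\cup\{r\},\quad B=\{p_0\}\cup S .$$

**Lemma 5.** Every node is linked to at most 48 other nodes. In a clause with three literals, $p_1$ and $p_2$ are not linked.

*Proof.* A variable owns at most $3+2+1+1=7$ nodes and has at most four neighbours. A node with one owner is therefore linked to at most 35 nodes, counting itself. If a node has two owners, each has at most three neighbours and they share one. At most seven variables are then involved, and they own at most 49 nodes.

The variables of $p_1$ and $p_2$ are not made neighbours by their own clause. By normality they share no other clause. ∎

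Next we define a family of covariance matrices. It depends on $F$ alone and can be sampled without knowing a solution.

**Definition 4.** The symmetric matrix $\Sigma(t)$ has $\sigma_{uv}=0$ if $u$ and $v$ are not linked. For each variable $x$, with hub $m$,
$$\sigma_{mx^+}=a_x\sigma_{mm},\qquad \sigma_{mx^-}=b_x\sigma_{mm},\qquad \sigma_{x^+x^-}=a_xb_x\sigma_{mm}.\tag{1}$$
Each clause has its own coefficients $\alpha_1,\dots,\alpha_j$, and
$$\sigma_{rv}=\sum_{l=1}^j\alpha_l\,\sigma_{p_lv}\qquad(v\in B).\tag{2}$$
The entries of all other linked pairs, including the diagonal, are **free**. The vector $t\in\mathbb C^d$ lists the free entries and all the $a_x,b_x,\alpha_l$. The variety $\mathcal V$ is the Zariski closure of the set of matrices $\Sigma(t)$.

In words: the two literals of a variable are independent given their hub, and each clause contributes one vanishing minor $\det\Sigma_{A,B}$. The first condition will force a hub to cause at least one of its literals. Each literal caused in this way will use up one node of a t-separator for the clause, and such a separator has room for only $j$ of the $j+1$ literals.

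If $K$ is the number of unordered linked pairs, including the diagonal, then
$$d=K-\#\text{variables}-\#\text{clauses}\le 25n .$$
The vector $t$ is a rational function of $\Sigma(t)$, because
$$a_x=\frac{\sigma_{mx^+}}{\sigma_{mm}},\qquad b_x=\frac{\sigma_{mx^-}}{\sigma_{mm}},\qquad(\alpha_1,\dots,\alpha_j)=\Sigma_{r,S}\,\Sigma_{P,S}^{-1}.\tag{3}$$
Hence $\mathcal V$ is irreducible of dimension $d$.

Put $\eta=10^{-4}$, and let $\mathcal B\subset\mathbb R^d$ be the following box.

- Diagonal entries lie in $[1,2]$.
- In each clause, the entry $\sigma_{p_ls_i}$ of $\Sigma_{P,S}$ lies in $[3\eta^2,4\eta^2]$ if $l=i$, and in $[\eta^2,2\eta^2]$ otherwise.
- All other coordinates lie in $[\eta,2\eta]$.

On $\mathcal B$, all off-diagonal entries lie in $[0,4\eta]$. By Lemma 5, $\Sigma(t)$ is then strictly diagonally dominant and so positive definite. Also $\det\Sigma_{P,S}\ge5\eta^4$ in every clause.

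### 2.2 Proofs - Constructing the true graph

Let $\mathcal G$ be the class of acyclic graphs without hidden nodes, with degree at most 48 and at most two parents per node. Every satisfying assignment gives a graph in $\mathcal G$, and all these graphs have the same closure.

**Lemma 6.** If $F$ is satisfiable, there is a graph $G\in\mathcal G$ on $V$ such that:

1. listing the hubs, then the literal nodes, then the clause nodes gives a causal order;
2. $G$ has $d$ parameters, and $\overline{\mathcal M}(G)=\mathcal V$;
3. for each $t\in\mathcal B$ there is exactly one parameter vector $\theta$ with $\phi_G(\theta)=\Sigma(t)$.

*Proof.* Fix a satisfying assignment.

*Step 1: choose the edges.* Start with a bidirected edge between every two distinct linked nodes. For each variable, with hub $m$, false literal $f$ and true literal $g$, add $m\to f$ and delete $f\leftrightarrow m$ and $f\leftrightarrow g$. In each clause choose a true literal $p_i$.

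- If $i=0$, add $p\to r$ for all $p\in P$. Delete the bidirected edges between $r$ and $B$.
- If $i\ge1$, add $p\to r$ for all $p\in P\setminus\{p_i\}$, and $p_0\to s$ for all $s\in S$. Delete the bidirected edges between $\{p_i,r\}$ and $S$.

The order in part 1 is causal, and all edges join linked nodes, so $G\in\mathcal G$. Hubs and true literals have no parents.

A variable adds one edge and deletes two. A clause either adds $j$ edges and deletes $j+1$, or adds $2j-1$ and deletes $2j$. No edge is added or deleted twice, so $G$ has $d$ parameters.

*Step 2: choose the parameters.* Given $t\in\mathcal B$, put on the directed edges that are present
$$\lambda_{mf}=\frac{\sigma_{mf}}{\sigma_{mm}},\qquad\lambda_{p_lr}=\alpha_l,\qquad\lambda_{p_0s}=\frac{\sigma_{p_is}}{\sigma_{p_ip_0}} .$$
The last expression is the usual instrumental variable formula, with instrument $p_i$. Let $X$ be Gaussian with covariance $\Sigma(t)$, and set $\varepsilon_v=X_v-\sum_{u\to v}\lambda_{uv}X_u$. The covariance matrix $\Omega$ of $\varepsilon$ is positive definite.

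*Step 3: check the missing bidirected edges.* The owner of any parent of $u$ is also an owner of $u$. So if $u$ and $v$ are not linked, no node appearing in $\varepsilon_u$ is linked to a node appearing in $\varepsilon_v$, and $\omega_{uv}=0$.

For a variable we have $\varepsilon_m=X_m$ and $\varepsilon_g=X_g$. By (1), both are uncorrelated with $\varepsilon_f$.

For a clause put $R=X_r-\sum_{l=1}^j\alpha_lX_{p_l}$. By (2), $R$ is uncorrelated with $X_v$ for all $v\in B$.

- If $i=0$, then $\varepsilon_r=R$ and $\varepsilon_v=X_v$ for $v\in B$. Hence $\omega_{rv}=0$.
- If $i\ge1$, each $\varepsilon_s$ with $s\in S$ is a linear combination of $X_B$, so it is uncorrelated with $R$. By the choice of $\lambda_{p_0s}$ it is uncorrelated with $\varepsilon_{p_i}=X_{p_i}$. It is therefore also uncorrelated with $\varepsilon_r=R+\alpha_iX_{p_i}$.

This shows that $\Sigma(t)\in\mathcal M(G)$.

*Step 4: compare dimensions.* The box $\mathcal B$ is Zariski dense, so $\mathcal V\subseteq\overline{\mathcal M}(G)$. The latter is irreducible of dimension at most $d$, so the two are equal.

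*Step 5: show uniqueness.* Take any parameters that give $\Sigma(t)$. The equation $\omega_{fm}=0$ determines $\lambda_{mf}$. If $i=0$, the equations $\omega_{rs}=0$ for $s\in S$ determine the coefficients into $r$, since $\Sigma_{P,S}$ is invertible.

If $i\ge1$, the equation $\omega_{p_is}=0$ determines $\lambda_{p_0s}$. When $r$ has a parent $p$, the equations $\omega_{rs}=0$ then determine $\lambda_{pr}$, unless $X_p$ is uncorrelated with every $\varepsilon_s$. In that case both columns of $\Sigma_{P,S}$ would be multiples of $\Sigma_{P,p_0}$, which is impossible. So $\Lambda$ is determined, and with it $\Omega$. ∎

Note that the bidirected edges can be produced by actual hidden confounders. The coefficients into any node sum to at most $4\eta$, so $|\omega_{uv}-\sigma_{uv}|\le17\eta$ and $\Omega$ is strictly diagonally dominant. Replace each edge $u\leftrightarrow v$ by a hidden parent of $u$ and $v$ with unit variance and coefficients $\pm\sqrt{|\omega_{uv}|}$. The result is a directed acyclic graph of bounded degree with independent errors. Its model contains $\Sigma(\mathcal B)$ and has closure $\mathcal V$.

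### 2.3 Proofs - Reading off the assignment

In this section $H$ is an arbitrary graph with observed nodes $V$. It may have cycles, hidden nodes and any degree.

**Definition 5.** The graph $H$ is **correct on** $T\subseteq V$ if, among the minors of order at most three with rows and columns in $T$, it imposes exactly those that vanish on $\mathcal V$. A literal is **driven** if its hub is one of its ancestors in $H$. The assignment $\beta_H$ makes $x$ true iff $x^+$ is not driven.

The assignment $\beta_H$ can be computed from $H$ by graph search. The first lemma uses the single-node trek, as in the derivation of d-separation by Sullivant et al. (2010).

**Lemma 7.** If $H$ is correct on $\{m_x,x^+,x^-\}$, then at least one of $x^+,x^-$ is driven. Consequently, a literal of $x$ that is not driven is true under $\beta_H$.

*Proof.* Write $m=m_x$. By (1), the minor with rows $\{x^+,m\}$ and columns $\{x^-,m\}$ vanishes on $\mathcal V$. By Lemma 1 these sets are t-separated by a pair of total size at most one. That pair must block the trek whose two walks consist of $m$ alone. So it is $(\{m\},\varnothing)$ or $(\varnothing,\{m\})$.

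As $\sigma_{x^+x^-}$ does not vanish on $\mathcal V$, there is a trek from $x^+$ to $x^-$. Node $m$ lies on one of its two walks, so it is an ancestor of $x^+$ or of $x^-$. ∎

The clauses limit how many literals can be driven.

**Lemma 8.** Suppose that $H$ is correct on a set containing $A$, $B$ and the hubs $m_0,\dots,m_j$ of a clause. Then some literal of the clause is not driven.

*Proof.* Suppose instead that there is a directed path $\pi_l$ from $m_l$ to $p_l$ for each $l=0,\dots,j$. By (2) and Lemma 1, some pair $(C,D)$ with $|C|+|D|\le j$ t-separates $A$ from $B$.

*Step 1: $\pi_l$ meets $C$ for each $l\ge1$.* Assume that it does not. Take any trek from $m_l$ to $B$ and append $\pi_l$ to its left walk. The result is a trek from $p_l$ to $B$, so it is blocked by $(C,D)$. The blocking node lies on the original trek.

Hence $(C,D)$ t-separates $P\cup\{m_l\}$ from $B$, and $H$ imposes the minor with these rows and columns. But the entries of that minor are distinct free entries of $\Sigma(t)$, so it does not vanish on $\mathcal V$.

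*Step 2: $\pi_0$ meets $D$.* Otherwise the same argument on the right walk shows that $H$ imposes the minor with rows $A$ and columns $S\cup\{m_0\}$. The free entry $\sigma_{rm_0}$ occurs in this minor exactly once, with cofactor $\pm\det\Sigma_{P,S}$. So this minor does not vanish on $\mathcal V$ either.

*Step 3: count.* Step 2 gives $|C|\le j-1$. For $j=1$ this contradicts Step 1. For $j=2$, the single node of $C$ lies on both $\pi_1$ and $\pi_2$, which gives a trek from $p_1$ to $p_2$. By Lemma 5, however, $\sigma_{p_1p_2}$ vanishes on $\mathcal V$, so $H$ has no such trek. ∎

Together the two lemmas turn a graph into an assignment.

**Corollary 9.** If $H$ is correct on $T$, then $\beta_H$ violates at most $3|V\setminus T|$ clauses of $F$. If $T=V$ and $F$ has exactly one satisfying assignment, then the driven literals are exactly the literals that are false in that assignment.

*Proof.* By Lemmas 7 and 8, a clause is satisfied if $T$ contains its clause nodes and the hubs and literal nodes of its variables. Each node is needed in this way by at most three clauses.

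Now let $T=V$ and let the solution be unique, so that it equals $\beta_H$. If both literals of some variable were driven, each clause would contain a literal of another variable that is not driven. Flipping the first variable would then give a second solution. So exactly one literal of each variable is driven, and by Lemma 7 the other is true. ∎

This already settles a decision version of the problem, by a deterministic reduction.

**Corollary 10.** It is NP-hard to decide whether a given list is exactly the set of minors of order at most three imposed by some graph. This holds for every class of graphs that contains $\mathcal G$.

*Proof.* List the minors of order at most three that vanish on $\mathcal V$, by expanding $O(n^6)$ polynomials of constant size. If $F$ is satisfiable, Lemma 6 gives a suitable graph in $\mathcal G$. Conversely, any suitable graph gives a satisfying assignment by Corollary 9. ∎

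### 2.4 Proofs - Allowing extra dimensions

A score-based learner need not return an equivalent graph. It may return a slightly larger model that fits the data through cancellations between paths. We show that in an acyclic graph each extra dimension can affect only a bounded number of observed nodes.

**Definition 6.** Let $\Theta_H$ be the set of complex parameter vectors of $H$ for which $I-\Lambda$ is invertible and all diagonal entries of $\Gamma$ are nonzero. Put
$$Y_H=\{t\in\mathbb C^d:\Sigma(t)\in\phi_H(\Theta_H)\}.$$
The graph $H$ **covers** $\mathcal V$ if $Y_H$ is Zariski dense.

If $H$ covers $\mathcal V$, then $\mathcal V\subseteq\overline{\mathcal M}(H)$. The set $Y_H$ is the projection onto $t$ of the solutions $(t,\theta,J,y)$ of
$$J(I-\Lambda)=I,\qquad(J^\top\Omega J)_{V,V}=\Sigma(t),\qquad y_w\,(J^\top\Omega J)_{ww}=1\quad(w\in W).\tag{4}$$
These are at most $3|W|^2$ equations of degree at most four, so Lemma 2(1) applies to $Y_H$.

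**Lemma 11.** If $H$ is acyclic, covers $\mathcal V$ and has $\dim H\le d+e$, then $H$ is correct on a set $T$ with $|V\setminus T|\le49e$.

*Proof.* Let $H$ have $N$ parameters.

*Step 1: choose nearly independent parameters.* Take $t$ with coordinates algebraically independent over $\mathbb Q$. By Lemma 2(1), the fibre of $\phi_H:\Theta_H\to\overline{\mathcal M}(H)$ over $\Sigma(t)$ is nonempty. By Lemma 2(2), its dimension is at least $N-d-e$. The fibre is defined over $\mathbb Q(t)$, so it contains a point $\theta$ of transcendence degree at least $N-d-e$ over that field.

By (3) we have $\mathbb Q(t)\subseteq\mathbb Q(\theta)$. Hence $\theta$ has transcendence degree at least $N-e$ over $\mathbb Q$.

*Step 2: locate the dependencies.* Fix a causal order of $W$. Assign to node $v$ the parameters $\lambda_{uv}$, the parameters $\omega_{uv}$ with $u$ before $v$, and $\omega_{vv}$. Call $v$ *special* if their values in $\theta$ are algebraically dependent over the field generated by the parameters of earlier nodes. Each special node lowers the transcendence degree by at least one, so at most $e$ nodes are special. The parameters of the other nodes are jointly algebraically independent over $\mathbb Q$.

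Let $T$ be the set of observed nodes that have no special ancestor. A minor with rows and columns in $T$ is a polynomial over $\mathbb Q$ in the parameters of nonspecial nodes. So it vanishes at $\theta$ iff $H$ imposes it. It also vanishes at $\theta$ iff it vanishes at $\Sigma(t)$, which happens iff it vanishes on $\mathcal V$. Thus $H$ is correct on $T$.

*Step 3: bound the reach of a special node.* For a special node $z$, let $U_z$ be the set of nodes reachable from $z$ by a directed path on which $z$ is the only special node. We claim that at $\theta$,
$$\Gamma_{uv}\ne0\qquad\text{for all }u,v\in U_z .$$
Use induction on the sum of the positions of $u$ and $v$ in the order. For $u=v$ the claim holds because $\theta\in\Theta_H$.

Otherwise let $v$ be the later node. Then $v\ne z$, so $v$ is not special and has a parent $p\in U_z$. We have
$$\Gamma_{uv}=\sum_{w\to v}\lambda_{wv}\,\Gamma_{uw}+\sum_{w\leftrightarrow v}\omega_{wv}\,\big[(I-\Lambda)^{-1}\big]_{wu},$$
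and only ancestors $w$ of $u$ contribute to the second sum. This is a linear form in the parameters of $v$, with coefficients in the field generated by earlier parameters. The coefficient $\Gamma_{up}$ is nonzero by induction. As $v$ is not special, $\Gamma_{uv}\ne0$.

*Step 4: count.* Since $\Gamma_{V,V}=\Sigma(t)$, the observed nodes of $U_z$ are pairwise linked. By Lemma 5 there are at most 49 of them. Every node of $V\setminus T$ lies in some $U_z$: take a directed path to it from a special ancestor, and let $z$ be the last special node on that path. ∎

The reduction needs a matrix with a short description, and a random grid point provides one.

**Lemma 12.** In randomized polynomial time one can draw a rational $t\in\mathcal B$ such that, with probability at least $0.99$:

1. every minor that vanishes at $\Sigma(t)$ vanishes on $\mathcal V$;
2. every graph $H$ with at most $L(n)$ nodes and $\Sigma(t)\in\mathcal M(H)$ covers $\mathcal V$.

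*Proof.* Write $L=L(n)$. There are at most $4^n$ minors, each of degree at most $3n$ in $t$. Up to renaming hidden nodes, there are at most $4^{L^2}$ graphs with at most $L$ nodes. For each such graph that does not cover $\mathcal V$, Lemma 2(1) and (4) give a nonzero polynomial of degree at most $4^{3L^2}$ that vanishes on $Y_H$.

Multiply these polynomials and all minors that do not vanish on $\mathcal V$. The product has degree at most $2\cdot4^{4L^2}$. Wherever it is nonzero, both conclusions hold, because $\Sigma(t)\in\mathcal M(H)$ implies $t\in Y_H$.

Draw each coordinate from $200\cdot4^{4L^2}$ equally spaced points of its interval and apply Lemma 2(3). Each coordinate has $O(L^2)$ bits, and the product polynomial is never computed. ∎

### 2.5 Proofs - Establishing hardness

An **instance for** $G\in\mathcal G$ consists of a causal order of $G$ and a rational matrix $\Sigma$ that is generic for $G$ and determines its parameters uniquely. The main result follows by combining the three preceding sections.

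**Theorem 1.** There is an absolute constant $\delta>0$ with the following property. Unless NP = RP, no randomized polynomial-time algorithm can, on every instance for an unknown $G\in\mathcal G$, output one of the following with probability at least $2/3$:

- **(a)** a graph that is 3-equivalent to $G$;
- **(b)** a graph $H$ with at most $L(n)$ nodes, $\Sigma\in\mathcal M(H)$ and $\dim H\le\dim G$;
- **(c)** an acyclic graph $H$ with at most $L(n)$ nodes, $\Sigma\in\mathcal M(H)$ and $\dim H\le(1+\delta)\dim G$.

The output may have hidden nodes and any degree. In (a) and (b) it may have cycles.

*Proof.* Let $F_0$ be a satisfiable formula as in Lemma 3(1), with $h$ clauses. Its normal form $F$ has $3h$ variables, $3h$ clauses with two literals and $h$ clauses with three. Hence $n=18h$ and $d\le450h$.

Draw $t$ as in Lemma 12, and assume that both conclusions of that lemma hold. By Lemma 6, the matrix $\Sigma(t)$ and the order given there form an instance for a graph $G\in\mathcal G$ with $\overline{\mathcal M}(G)=\mathcal V$. The instance is built without knowledge of $G$. Run the algorithm on it, and let $H$ be the output.

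In case (a), $H$ is correct on $V$. In case (b), $H$ covers $\mathcal V$, so the irreducible variety $\overline{\mathcal M}(H)$ contains $\mathcal V$ and has dimension at most $d$. It therefore equals $\mathcal V$, and again $H$ is correct on $V$. In both cases $\beta_H$ satisfies $F$, by Corollary 9.

In case (c), apply Lemma 11 with $e=\delta d$, then Corollary 9, then Lemma 4. The resulting assignment violates at most
$$5\cdot3\cdot49\,\delta d\le330750\,\delta h$$
clauses of $F_0$. For $\delta=\kappa/400000$ this is less than $\kappa h$.

The procedure runs in polynomial time and succeeds with probability at least $0.99\cdot\frac23>\frac12$. Lemma 3(1) gives NP = RP. ∎

Note that the graph $G$ of Lemma 6 has $d-n$ edges, and that a graph without hidden nodes has dimension at most $n$ plus its number of edges. So (c) also rules out a $(1+\delta)$-approximation to the sparsest acyclic graph on $V$ that fits $\Sigma$. Moreover, $n$ is linear in the size of the formula. By the sparsification lemma (Impagliazzo et al., 2001), an algorithm for (a) running in time $2^{o(n)}$ would refute the randomized exponential time hypothesis.

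One might hope to avoid the problem by asking only for causal facts that the data determine, without constructing a graph. This is hard as well.

**Theorem 2.** Suppose we are given an instance for $G\in\mathcal G$ and two nodes $u,v$, with the promise that all graphs 3-equivalent to $G$ agree on whether $u$ is an ancestor of $v$. Unless NP = RP, no randomized polynomial-time algorithm determines this common answer with probability at least $2/3$.

*Proof.* Start from a short formula with exactly one satisfying assignment. By Lemma 4, its normal form $F$ also has exactly one. Build an instance as in Theorem 1.

By Corollary 9, in every graph 3-equivalent to $G$, the hub $m_x$ is an ancestor of $x^+$ iff $x$ is false in that assignment. So the promise holds for every pair $(m_x,x^+)$. Query each pair $O(\log n)$ times and take majorities. This recovers the assignment with probability more than $1/2$, and Lemma 3(2) applies. ∎

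Finally, the hardness survives independent noise on the parameters, in the sense of smoothed analysis (Spielman and Teng, 2004).

**Theorem 3.** Fix $\gamma>0$. An adversary chooses $G\in\mathcal G$ on $n$ nodes, with $n$ sufficiently large, and parameters with $|\lambda_{uv}|\le1$ and the eigenvalues of $\Omega$ in $[\frac12,3]$. Each parameter is then perturbed by independent uniform noise on $[-n^{-\gamma},n^{-\gamma}]$. The learner receives a causal order and the resulting covariance matrix, rounded to any fixed polynomial number of bits. Unless NP = RP, no randomized polynomial-time learner outputs a graph 3-equivalent to $G$ with probability at least $2/3$ against every adversary.

*Proof.* Let $F$ be satisfiable and let $G$ be as in Lemma 6. Add polynomially many isolated observed nodes of unit variance, until the noise level $\rho$ is at most $d^{-2}$. The reduction can sample their perturbed variances directly and treat them as hidden in the output, so we leave them out of the notation.

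*Step 1: change coordinates.* Let $\psi(t)$ be the parameter vector constructed in Step 2 of Lemma 6. For $t\in\mathcal B$ it is a legal choice for the adversary, by the bounds noted after that lemma. Let $\chi(\theta)$ be the vector read from $\phi_G(\theta)$ by taking its free entries and applying (3). Then $\chi(\psi(t))=t$. Since $\overline{\mathcal M}(G)=\mathcal V$, also $\Sigma(\chi(\theta))=\phi_G(\theta)$ wherever $\chi$ is defined.

Every node of $G$ has at most five ancestors. So each coordinate of $\psi$ or $\chi$ is a rational function of boundedly many arguments, taken from a finite list that does not depend on $F$. The denominators are products of $\sigma_{mm}$, $\sigma_{p_ip_0}$ and $\det\Sigma_{P,S}$, which are bounded away from zero on $\mathcal B$. The first and second derivatives are therefore bounded by an absolute constant on neighbourhoods of $\mathcal B$ and $\psi(\mathcal B)$ of fixed width.

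*Step 2: compare distributions.* Draw $t$ uniformly from $\mathcal B$ and $\xi$ uniformly from $[-1,1]^d$. Put $t'=\chi(\psi(t)+\rho\xi)$. Then $\Sigma(t')$ is the perturbed input for the choice $\psi(t)$, so the learner succeeds on it with probability at least $2/3$.

For fixed $\xi$, the map $t\mapsto t'$ moves each coordinate by $O(\rho)$. Its Jacobian is $I+E$, where the absolute row sums of $E$ are $O(\rho)$. The map is thus injective on $\mathcal B$, with Jacobian determinant $1+O(\rho d)$, and $t'$ leaves $\mathcal B$ with probability $O(\rho d)$. Hence the laws of $t$ and $t'$ differ by $O(\rho d)=o(1)$ in total variation.

*Step 3: simulate.* The learner therefore succeeds on $\Sigma(t)$ with probability at least $2/3-o(1)$. Every entry of $\Sigma(t)$ that is not identically zero has a bounded density. Drawing $t$ to a sufficiently large polynomial number of bits thus changes the law of the rounded input by $o(1)$. This can be done without knowing $G$, and Corollary 9 turns a successful output into a satisfying assignment. ∎

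The Markov equivalence class of the graphs in Lemma 6 is easy to learn. Nodes that are adjacent in the maximal ancestral graph are marginally dependent, and hence linked. That graph therefore has degree at most 48, and the algorithm of Claassen et al. (2013) runs in polynomial time. All minors used in the reduction can also be tested in polynomial time. What is hard is to combine these constraints into a causal explanation.

The results are worst-case over the graph, and they concern Gaussian data or methods that use only covariances. We have not optimized the constant 48. We also leave open whether Theorem 1(c) holds for cyclic outputs, and whether finding an equivalent graph remains hard when the true graph has at most one edge between each pair of nodes.
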